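# Permutation Symmetry Makes Nearest-Neighbor Subset Selection Dimension-Free Exactly up to Three Spatial Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

*Cutstats* removes mislabeled training samples by comparing each label with those of its nearest neighbors. Recent experiments show that, on permutation-invariant data, sorting the features keeps its accuracy from decaying with the dimension. We determine how far this phenomenon extends. Each sample is a cloud of $m$ uniform points in $[0,1]^q$, its label depends on finitely many sum-pooled features, and neighbors are found by the distance between permutation orbits. For $q=1$ this is the distance between sorted vectors.

We prove that the critical dimension is four. For $q\le3$, a number of samples independent of $m$ recovers the clean subset to any prescribed accuracy. For $q\ge4$, there are labelings on which the vote stays near chance at every fixed sample size. For $q\ge5$ it stays there with $\exp(m^c)$ samples. The positive result rests on a limit law for the random Euclidean matching problem: in dimensions two and three, the centered optimal quadratic cost converges, without rescaling, to an explicit weighted sum of centered chi-square variables.

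## 1 Introduction

Cheaply labeled datasets contain errors, and deleting the erroneous samples benefits every model later trained on the data. *Cutstats* (Muhlenbach et al., 2004; Lang et al., 2022) does this with a $k$-nearest-neighbor ($k$-NN) vote. It therefore inherits the difficulties of $k$-NN in high dimension.

Shubham et al. (2026) proposed to overcome these difficulties with symmetry. Rotation invariance reduces each input to its norm. Permutation invariance is more puzzling, because sorting removes no dimensions. Yet their subset accuracy with sorted features stays near 72% as the dimension grows from 200 to 1000. Their explanation is that sorting multiplies the density by $d!$. This is incomplete, since the sorted region fills at most a $1/d!$ fraction of a ball centered on the diagonal, and that fraction enters the same bound. They leave other groups and data types open.

We ask when permutation symmetry really makes the vote independent of the feature dimension. We study sets of vectors, such as point clouds, where sorting becomes optimal matching. Our contributions are as follows.

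- For points in dimension $q\le3$, *cutstats* recovers the clean subset with a sample size that does not grow with the number of points (Theorem 3.3).
- For every $q\ge4$ this fails, and for $q\ge5$ the required sample size is at least stretched exponential (Theorem 3.4).
- We find the limit law of the optimal matching cost for $q=2,3$. Equivalently, this is the null distribution of the two-sample quadratic Wasserstein statistic for uniform data (Theorem 3.2).
- A different invariant representation is dimension-free for every $q$ (Proposition 3.6). Two distances that identify exactly the same inputs can thus differ stretched-exponentially in sample complexity.

## 2 Related Work

### 2.1 Label Noise and Nearest Neighbors

Bahri et al. (2020) analyze $k$-NN filtering with constants that depend on the dimension. Consistency results in general metric spaces (Cérou and Guyader, 2006), including optimal transport spaces (Hohmeier et al., 2026), fix the space and let the neighbors approach the query. Beyer et al. (1999) question the use of nearest neighbors when all distances are asymptotically equal. Our positive result for $q=2,3$ holds in exactly that regime.

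### 2.2 Sample Complexity and Group Invariance

Gains from invariance have been quantified for kernel methods (Bietti et al., 2021; Tahmasebi and Jegelka, 2023) and through covering numbers (Sverdlov et al., 2026). Covering arguments need neighbors that are close on the scale at which labels vary. In our setting with $q=2,3$, a move of bounded length can change the label, while the distance to the nearest neighbor tends to infinity.

### 2.3 Random Matching

Ajtai et al. (1984) found the order of the planar matching cost. Caracciolo et al. (2014) proposed approximating the cost by a negative Sobolev norm, and Ambrosio et al. (2019) justified this for the leading term of its mean. Goldman et al. (2021) developed a large-scale regularity theory. Goldman and Huesmann (2022) identified the fluctuations of the averaged displacement in the matching to Lebesgue measure.

The limit law of the cost itself is classical for $q=1$ (del Barrio et al., 2005). The central limit theorem of del Barrio and Loubes (2019) holds in every dimension but degenerates when the two distributions agree. The limit in Theorem 3.2 is the one suggested by the ansatz of Caracciolo et al. We know of no earlier proof for $q=2,3$.

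## 3 Methods

### 3.1 Problem Definition

A sample is a cloud $X=(X_1,\dots,X_m)$ of independent uniform points in $\Omega=[0,1]^q$, so the feature dimension is $d=mq$. The group $S_m$ permutes the points. The squared distance between two orbits is

$$M(X,Y)=\min_{\sigma\in S_m}\sum_{i=1}^m|X_i-Y_{\sigma(i)}|^2 .$$

For $q=1$ it equals $\|\operatorname{sort}(X)-\operatorname{sort}(Y)\|^2$. For a mean-zero $g\in L^2(\Omega)$, write $Z_g(X)=m^{-1/2}\sum_i g(X_i)$.

**Definition 3.1 (Pooled labeling).** A pooled labeling has the form

$$f(X)=\mathbf 1_A\big(Z_{g_1}(X),\dots,Z_{g_N}(X)\big).$$

Here $g_1,\dots,g_N\in L^2(\Omega)$ are orthonormal with mean zero. The Borel set $A\subset\mathbb R^N$ has a Lebesgue-null boundary and standard Gaussian measure in $(0,1)$. None of these depends on $m$.

This is the sum-pooling form of Zaheer et al. (2017). It includes the permutation task of Shubham et al., which thresholds a sum over coordinates at its mean.

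The dataset consists of $n$ independent clouds. Each label is flipped independently with a fixed probability $\eta\in[0,1/2)$.

### 3.2 Methodology

The cost $M$ has a large-scale part, which compares the pooled features of the two clouds. It also has a small-scale part, which comes from the positions of individual points. For $q\ge2$ the small-scale part dominates the mean of $M$.

The ranking of neighbors, however, depends only on the fluctuations of $M$. We show that large scales govern these fluctuations when $q\le3$. When $q\ge4$, small scales overwhelm them.

### 3.3 Cutstats

As in the analysis of Shubham et al., we use the majority-vote form of the rule. Fix an odd $k<n$. Let $y^{\rm knn}$ be the majority of the noisy labels of the $k$ other samples nearest under $M$. A sample is kept when its noisy label equals $y^{\rm knn}$. Put

$$\lambda_b=\mathbb P\big(y^{\rm knn}=b\mid f(X)=b\big),\qquad \operatorname{err}_m(n,k)=1-\tfrac12(\lambda_0+\lambda_1).$$

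A clean sample is discarded, or a corrupted one kept, exactly when $y^{\rm knn}\ne f(X)$. The selected subset therefore differs from the set of all clean samples in at most $2n\operatorname{err}_m(n,k)$ samples on average. A vote that ignores the features has error $1/2$.

### 3.4 Fluctuations of the Orbit Distance

Let $e$ range over the *modes*, the $L^2$-normalized functions proportional to $\prod_a\cos(\pi\xi_ax_a)$ with $\xi\in\mathbb Z_{\ge0}^q\setminus\{0\}$. They satisfy $-\Delta e=\mu_ee$ with $\mu_e=\pi^2|\xi|^2$. Note that

$$\sum_e\mu_e^{-2}<\infty\iff q\le3 .$$

For independent clouds $X,Y$, write $W_e=Z_e(X)-Z_e(Y)$.

**Theorem 3.2 (Limit law of the matching cost).** Let $q\le3$. For every finite set $\mathcal N$ of modes,

$$\limsup_{m\to\infty}\ \mathbb E\Big(M-\mathbb EM-\sum_{e\in\mathcal N}\frac{W_e^2-2}{\mu_e}\Big)^2\le8\sum_{e\notin\mathcal N}\mu_e^{-2}.$$

In particular, with independent standard Gaussians $G_e$,

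$$M-\mathbb EM\ \Longrightarrow\ 2\sum_e\frac{G_e^2-1}{\mu_e}.$$

For $q\ge4$, $\operatorname{Var}M\le C_q\,m^{1-4/q}\log^{16}m$.

The mean $\mathbb EM$ has order $\log m$ for $q=2$ and $m^{1/3}$ for $q=3$. The Poincaré inequality bounds the variance only by these orders. We improve it by using the permutation symmetry of $M$ (Lemma B.3). The proof is in Appendix B.2.

### 3.5 Points in Dimension at Most Three

**Theorem 3.3 (Dimension-free selection).** Let $q\le3$. For every pooled labeling and every $\varepsilon>0$ there are $k_0$ and $L$ such that, for all odd $k\ge k_0$ and all $n\ge Lk$,

$$\limsup_{m\to\infty}\ \operatorname{err}_m(n,k)\le\varepsilon .$$

The proof is in Appendix B.3. For $q=2,3$, Theorem 3.2 shows that the ratio of the farthest to the nearest distance in the dataset tends to one in probability. The order of these distances still carries the labels.

### 3.6 Points in Dimension Four and Above

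**Theorem 3.4 (Failure of the vote).** Let $q\ge4$, $\varepsilon>0$ and $e_1(x)=\sqrt2\cos(\pi x_1)$. There is a finite union of intervals $A$ such that the labeling $f=\mathbf 1_A(Z_{e_1})$ has the following properties.

1. For all fixed $n$ and $k$, $\ \liminf_{m}\operatorname{err}_m(n,k)\ge\frac12-\varepsilon$.
2. If $q\ge5$ and $c=1/(30q^2)$, then
$$\liminf_{m\to\infty}\ \min_{k<n\le\exp(m^c)}\operatorname{err}_m(n,k)\ge\tfrac12-\varepsilon .$$

The proof is in Appendix B.4. Together, the two theorems identify the critical dimension.

**Corollary 3.5.** The least $n$ for which some $k$ achieves error $\varepsilon$ stays bounded as $m\to\infty$, for every pooled labeling and every $\varepsilon>0$, if and only if $q\le3$.

### 3.7 Invariant Representation Function

The failure for $q\ge4$ comes from the orbit distance, and damping the high frequencies repairs it.

**Proposition 3.6.** Let $\mathcal F(X)=(\mu_e^{-q/2}Z_e(X))_e\in\ell^2$. This representation is invariant and separates orbits. With neighbors defined by $\|\mathcal F(X)-\mathcal F(Y)\|$, the conclusion of Theorem 3.3 holds for every $q$.

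The proof is in Appendix B.3. Invariance and retention of all label information therefore do not determine whether a representation is useful for subset selection.

## 4 Conclusion

Comparing point clouds up to permutation makes *cutstats* dimension-free when the points lie on a line, in a plane or in space, and in no higher dimension. The analysis assumes uniform points and an unweighted vote. It gives no explicit sample size for $q\le3$ and no growth rate for $q=4$, and the exponent for $q\ge5$ is not optimized. These rates, and the case of non-uniform points, remain open.

# Supplementary Material

## A Notations and Definitions

Constants $c,C$ and implied constants may depend on $q$ and on other fixed parameters, but never on $m$, which is taken large. In an optimal matching we relabel $Y$ so that $X_i$ is matched to $Y_i$, and write $D_i=Y_i-X_i$.

The modes form an orthonormal basis of the mean-zero functions on $\Omega$. They satisfy $\|\nabla e\|_\infty^2\le C\mu_e$. For Lipschitz $h$,

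$$\int\nabla e\cdot\nabla h=\mu_e\langle h,e\rangle,\qquad \int|\nabla h|^2=\sum_e\mu_e\langle h,e\rangle^2 .$$

A cloud $X$ is **$r$-regular** if $\Omega$ can be partitioned into cells of volume $1/m$, the $i$-th of which lies within distance $r$ of $X_i$.

## B Theoretical Analysis

### B.1 The Longest Edge of an Optimal Matching

The first lemma is the standard dyadic estimate (cf. García Trillos and Slepčev, 2015).

**Lemma B.1.** For $1\le u\le m$, with probability at least $1-Cm\exp(-u)$, a random cloud is $r$-regular with $r=C(u/m)^{1/\max(q,2)}\log m$.

*Proof.* Bisect $\Omega$ repeatedly, cycling through the coordinates. Boxes of generation $j$ have volume $2^{-j}$ and diameter $O(2^{-j/q})$. Stop at the last $j$ with $m2^{-j}\ge C_0u$, where $C_0$ is a large constant. If there is no such $j$, the claim is trivial.

By Bernstein's inequality, with the stated probability every box count has relative deviation at most $C\sqrt{u2^j/m}\le1/2$. Let $\nu_j$ spread the empirical mass of each generation-$j$ box uniformly over that box. A map that is piecewise affine in one coordinate sends $\nu_j$ to $\nu_{j+1}$ and moves points by $O(2^{-j/q}\sqrt{u2^j/m})$. At the end, divide each box equally among its points, which moves mass by $O((u/m)^{1/q})$. Summing these displacements proves the claim. ∎

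The next lemma is a deterministic regularity estimate in the spirit of Goldman et al. (2021). We use the Jörgens–Calabi–Pogorelov theorem: *a convex function on $\mathbb R^q$ that solves $\det\nabla^2\Phi=1$ in the Alexandrov sense is a quadratic polynomial.* See Caffarelli and Li (2003), noting that Alexandrov solutions are viscosity solutions. The case $q=1$ is trivial.

**Lemma B.2.** If $X$ and $Y$ are $r$-regular with $r\le1/2$, every optimal matching satisfies $\max_i|D_i|\le Cr\log^2(1/r)$.

*Proof.* Let $\ell=\max_i|D_i|$, and assume $\ell\ge r$.

*Step 1: a potential.* Linear programming duality gives numbers with $a_i+b_j\le|X_i-Y_j|^2/2$, with equality for $i=j$. Extend the points, cells, matching and dual numbers to $\mathbb R^q$ by reflections in the faces of $\Omega$. The inequalities persist, since folding $\mathbb R^q$ onto $\Omega$ is 1-Lipschitz.

The function $\varphi(x)=\min_j(|x-Y_j|^2/2-b_j)$ is periodic and satisfies

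$$\varphi(X_i+v)\le\varphi(X_i)-D_i\cdot v+|v|^2/2. \tag{1}$$

Also $\Phi=|x|^2/2-\varphi$ is convex, and $Y_i\in\partial\Phi(X_i)$.

Suppose $x+v\in\partial\Phi(x)$ with $v\ne0$. Choose $X_i$ within $r$ of $x+3\ell v/|v|$, and put $w=X_i-x$. Monotonicity of $\partial\Phi$ gives

$$2\ell|v|\le v\cdot w\le|w|^2+D_i\cdot w\le20\ell^2 .$$

So $\varphi$ is $10\ell$-Lipschitz.

*Step 2: averages of the displacement are small.* Let $D(x)=D_i$ on the cell of $X_i$. Let $P_\tau$ be the heat semigroup on $\mathbb R^q$, and put $s=\sqrt{r\ell}$. By (1) and the Lipschitz bound, for every unit vector $v$,

$$D(x)\cdot v\le Cs-\frac{\varphi(x+sv)-\varphi(x)}{s}.$$

For $\tau\ge\ell^2$ we have $|\nabla^2P_\tau\varphi|\le C\ell/\sqrt\tau\le C$. Applying $P_\tau$ therefore gives

$$|P_\tau D+\nabla P_\tau\varphi|\le Cs. \tag{2}$$

If $x$ lies in the cell of $X_i$ and $y$ in the cell of $Y_i$, then $|x+D(x)-y|\le2r$. For a Schwartz function $g$, compare $\int g(x+D(x))\,dx$ with $\int g$ cell by cell, and also by Taylor expansion. This yields

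$$\Big|\int\nabla g\cdot D\Big|\le Cr\int|\nabla g|^*+C\ell^2\int|\nabla^2g|^*,$$

where $*$ denotes the supremum over a ball of radius $3\ell$. Taking for $g$ a derivative of the heat kernel gives, for $\tau\ge\ell^2$,

$$|\nabla\operatorname{div}P_\tau D|\le C(r\tau^{-1}+\ell^2\tau^{-3/2}). \tag{3}$$

By (2) and (3), for $\tau\ge2\ell^2$,

$$\partial_\tau\nabla P_\tau\varphi=\nabla\operatorname{div}P_{\tau/2}\big(\nabla P_{\tau/2}\varphi+P_{\tau/2}D\big)-\nabla\operatorname{div}P_\tau D=O(s\tau^{-1}+\ell^2\tau^{-3/2}).$$

Since $\varphi$ is periodic, its oscillation is $O(\ell)$, and so $|\nabla P_\tau\varphi|\le C\ell/\sqrt\tau$. For $H\ge2$, integrate from $\tau=H^2\ell^2$ to $\tau=H^2q$ and use (2) again:

$$|P_{H^2\ell^2}D|\le C\big(s\log(1/r)+\ell/H\big), \tag{4}$$

with $C$ independent of $H$.

*Step 3: blow-up.* If the lemma fails, there is a sequence of instances with $r\log^2(1/r)/\ell\to0$. Move the $X$-endpoint of a longest edge to the origin and rescale by $1/\ell$.

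Along a subsequence, the rescaled convex potentials, normalized to vanish at the origin, converge locally uniformly to a convex $\Phi_\infty$. On the graph of $\partial\Phi_\infty$ we have $|y-x|\le10$. Give each matched pair mass $1/(m\ell^q)$. Along a further subsequence, these measures converge vaguely to a measure on that graph. Both its marginals are Lebesgue measure, because $r/\ell\to0$ and the edges have bounded length.

The Legendre transform of $\Phi_\infty$ is differentiable almost everywhere. Hence $|\partial\Phi_\infty(E)|=|E|$ for every Borel set $E$, and $\Phi_\infty$ is quadratic. Bounded displacement forces $\nabla\Phi_\infty(x)=x+v$ for a constant $v$. The longest edge gives $|v|=1$.

The rescaled fields $D$ are bounded and converge to $v$ locally uniformly, by convergence of subgradients. Dividing (4) by $\ell$ and passing to the limit gives $1\le C/H$. This is false for large $H$. ∎

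### B.2 The Limit Law

Let $R$ be a Lipschitz function of $X_1,\dots,X_m$, and let $\mathbb E_i$ integrate out $X_i$. Define

$$\mathcal E(R)=\sum_i\mathbb E|\nabla_iR|^2,\qquad \mathcal J_eR=\sum_i\nabla e(X_i)\cdot\nabla_iR,\qquad \mathcal A_eR=\sum_i\mathbb E_i[\nabla e(X_i)\cdot\nabla_iR].$$

Write $h=\sum_{S\subset[m]}h_S$ for the orthogonal Hoeffding decomposition. The component $h_S$ depends only on the points indexed by $S$ and has mean zero in each of them. Put

$$\|h\|_*^2=\sum_S\frac{\mathbb Eh_S^2}{|S|+1}\le\mathbb Eh^2 .$$

**Lemma B.3 (Variance of symmetric functions).** If $R$ is symmetric, then for every $\Lambda>0$,

$$\operatorname{Var}R\le\frac2m\sum_{\mu_e\le\Lambda}\frac{\|\mathcal A_eR\|_*^2}{\mu_e^2}+\Big(\frac1\Lambda+\frac1m\Big)\mathcal E(R). \tag{5}$$

Moreover,

$$\|\mathcal J_eR-\mathcal A_eR\|_*^2\le C\mu_e\,\mathcal E(R). \tag{6}$$

*Proof.* For fixed $i$, the functions $\nabla_iR_S$ with $S\ni i$ are orthogonal. So $\mathcal E(R)=\sum_j\mathcal E_j$, where $\mathcal E_j=\sum_{|S|=j}\sum_{i\in S}\mathbb E|\nabla_iR_S|^2$. Let

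$$\alpha_j(e)=\sum_{|S|=j}\sum_{i\in S}\mathbb E\big(\mathbb E_i[R_S\,e(X_i)]\big)^2 .$$

Parseval's identity gives

$$\operatorname{Var}R=\sum_{j\ge1}\sum_e\frac{\alpha_j(e)}j,\qquad \sum_e\mu_e\alpha_j(e)=\mathcal E_j .$$

Terms with $\mu_e>\Lambda$ contribute at most $\mathcal E(R)/\Lambda$. Terms with $j>m/2$ contribute at most $\mathcal E(R)/m$, since $\mu_e\ge\pi^2$.

For $|T|=j-1$,

$$(\mathcal A_eR)_T=\mu_e\sum_{i\notin T}\mathbb E_i[R_{T\cup\{i\}}\,e(X_i)] .$$

By symmetry, the $m-j+1$ summands are the same function. Therefore

$$\sum_{|T|=j-1}\mathbb E(\mathcal A_eR)_T^2=\mu_e^2\,(m-j+1)\,\alpha_j(e).$$

This bounds the terms with $j\le m/2$ and $\mu_e\le\Lambda$, and proves (5).

For (6), the $S$-component of $\mathcal J_eR-\mathcal A_eR$ is $\sum_{i\in S}(1-\mathbb E_i)[\nabla e(X_i)\cdot\nabla_iR_S]$. By Cauchy–Schwarz, its second moment is at most $|S|\,\|\nabla e\|_\infty^2\sum_{i\in S}\mathbb E|\nabla_iR_S|^2$. Divide by $|S|+1$ and sum over $S$. ∎

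**Proof of Theorem 3.2.** Put $\delta=Cm^{-1/\max(q,2)}\log^4m$ and $\Lambda=\delta^{-2}$. Apply Lemma B.1 with $u=\log^2m$, and then Lemma B.2. Outside an event of probability $m^{-10}$, both clouds are $\delta$-regular and all $|D_i|\le\delta$. This gives the first bound below, and counting modes gives the second:

$$\mathbb EM\le Cm\delta^2,\qquad \sum_{\mu_e\le\Lambda}\mu_e^{-1}\le Cm\delta^2. \tag{7}$$

*The quadratic approximation.* Let

$$V_e=W_e^2-\frac1m\sum_i\big(e(X_i)^2+e(Y_i)^2\big),\qquad Q=\sum_{\mu_e\le\Lambda}\frac{V_e}{\mu_e}.$$

The $V_e$ are centered and orthogonal, with $\mathbb EV_e^2\le8$.

Condition on $Y$, and let the operators of Lemma B.3 act on $X$. We have

$$\nabla_iQ=\frac2{\sqrt m}\sum_{\mu_e\le\Lambda}\frac{\nabla e(X_i)}{\mu_e}\Big(W_e-\frac{e(X_i)}{\sqrt m}\Big),$$

and the last factor does not depend on $X_i$. Hence, for $\mu_e\le\Lambda$,

$$\mathcal A_eQ=2\sqrt m\,W_e-\frac{2Z_e(X)}{\sqrt m},\qquad \mathbb E_Y\mathcal E(Q)\le8\sum_{\mu_{e}\le\Lambda}\mu_{e}^{-1}. \tag{8}$$

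*The matching cost.* Almost everywhere $\nabla_iM=-2D_i$, so $\mathbb E_Y\mathcal E(M)=4\mathbb EM$. Taylor's formula for $e(Y_i)-e(X_i)$ gives

$$\mathcal J_eM=2\sqrt m\,W_e+2K_e,\qquad K_e=\sum_i\int_0^1(1-t)\,D_i^\top\nabla^2e(X_i+tD_i)\,D_i\,dt. \tag{9}$$

To bound the remainders, take coefficients with $\sum_{\mu_e\le\Lambda}c_e^2=1$ and put $g=\sum c_ee/\mu_e$. This trigonometric polynomial satisfies $\|\nabla^{j+2}g\|_2\le C_j\delta^{-j}$. The Sobolev inequality on balls gives

$$\sup_{B(x,2\delta)}|\nabla^2g|\le C\sum_{j=0}^{q+1}\delta^{j-q}\int_{B(x,2\delta)}|\nabla^{j+2}g| .$$

On the good event, $\delta$-regularity then yields

$$\sum_e\frac{c_eK_e}{\mu_e}\le\delta^2m\int_\Omega\sup_{B(x,2\delta)}|\nabla^2g|\,dx\le Cm\delta^2 .$$

On the exceptional event we use $|K_e|\le Cm\mu_e$ for each of the $O(m)$ modes. Taking the supremum over the coefficients,

$$\mathbb E\sum_{\mu_e\le\Lambda}\frac{K_e^2}{\mu_e^2}\le Cm^2\delta^4. \tag{10}$$

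*Comparison.* The leading terms of (8) and (9) cancel:

$$\mathcal A_e(M-Q)=(\mathcal A_eM-\mathcal J_eM)+2K_e+2Z_e(X)/\sqrt m .$$

Insert this in (5). By (6), (7), (8) and (10),

$$\mathbb E\operatorname{Var}(M-Q\mid Y)\le\frac Cm\Big(\big(\mathbb EM+m^{-1}\big)\sum_{\mu_e\le\Lambda}\mu_e^{-1}+m^2\delta^4\Big)+Cm\delta^4\le Cm\delta^4 .$$

The same bound holds with $X$ and $Y$ exchanged. The Efron–Stein inequality for these two blocks gives

$$\operatorname{Var}(M-Q)\le Cm\delta^4 .$$

For $q\le3$ this tends to zero. For each fixed $e$, $V_e-(W_e^2-2)\to0$ in $L^2$. Orthogonality of the $V_e$ then gives the first claim, and the central limit theorem gives the limit law. For $q\ge4$, add the bound $\operatorname{Var}Q\le8\sum_{\mu_e\le\Lambda}\mu_e^{-2}\le Cm\delta^4$. ∎

### B.3 The Vote in Dimension at Most Three

Given $X$, the variable $M(X,Y)$ has no atoms. Let $t_p(X)$ be the least $t$ with $\mathbb P_Y(M\le t)=p$, and put

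$$\pi_p(X)=\mathbb P_Y\big(f(Y)=1\mid M(X,Y)\le t_p(X)\big).$$

Let $U$ be the probability of the ball that reaches the $(k+1)$-th neighbor, with $U=1$ if $k=n-1$. As a uniform order statistic, $U$ is independent of $X$, and

$$\mathbb EU=(k+1)/n,\qquad \mathbb P(U<p)\le np .$$

Given $X$ and $U$, the $k$ neighbors, in random order, are independent draws from that ball. Writing $H_k(u)=\mathbb P(\operatorname{Bin}(k,u)>k/2)$, we obtain

$$\mathbb P(y^{\rm knn}=1\mid X,U)=H_k\big(\eta+(1-2\eta)\pi_U(X)\big). \tag{11}$$

**Proof of Theorem 3.3.**

*The limit experiment.* Let $w_e=1/\mu_e$. Replace each cloud by a sequence $x=(x_e)$ of independent standard Gaussians. Replace $Z_g$ by $x(g)=\sum_e\langle g,e\rangle x_e$, and rank neighbors by

$$Q_\infty(x,y)=\sum_ew_e\big((x_e-y_e)^2-2\big).$$

Fix $n$ and $k$. By Theorem 3.2 and the multivariate central limit theorem, the centered costs and the pooled features converge jointly to their counterparts in this experiment. In the limit there are almost surely no ties and no features on $\partial A$. Hence $\operatorname{err}_m(n,k)$ converges to the error of the limit experiment, where (11) also holds. From now on we use only that $w_e>0$ and $\sum w_e^2<\infty$.

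*One coordinate.* Fix a mode $e$ and condition on a typical $x$. Put $z_e=y_e-x_e$, and write $Q_\infty=w_ez_e^2+Q'$ with $Q'$ independent of $z_e$. The conditional probability of $Q_\infty\le t$ given $z_e$ decreases with $z_e^2$. So

$$\mathbb E[z_e^2\mid x,\ Q_\infty\le t_p(x)]\le1+x_e^2. \tag{12}$$

We claim that the left side tends to zero as $p\to0$. If $Q'$ has a finite essential infimum $t_*$, this follows from $w_ez_e^2\le t_p(x)-t_*\to0$.

Otherwise $t_p(x)\to-\infty$. Let $G$ be the distribution function of $Q'$. The partial sums of $Q'$ are convex functions of Gaussian vectors. By Prékopa's theorem their distribution functions are log-concave, and hence so is $G$.

For $V\ge0$ and $\beta>0$ we have $\mathbb E\exp(-\beta(V-\mathbb EV))\le\exp(\beta^2\mathbb EV^2/2)$. Almost surely, $\sum w_e^2(1+x_e^4)$ and $\sum w_e(x_e^2-1)$ converge. So $\mathbb E[\exp(-\beta Q')\mid x]<\infty$ for every $\beta$, and $G$ decays faster than every exponential at $-\infty$. Log-concavity then gives $G(t-a)/G(t)\to0$ as $t\to-\infty$, for each $a>0$. The claim follows from

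$$\mathbb E[w_ez_e^2\mid x,\ Q_\infty\le t]\le2a+\frac{w_e(1+x_e^2)\,G(t-2a)}{\mathbb P(w_ez_e^2\le a\mid x)\,G(t-a)} .$$

*All features.* Let $\mathbb P_p$ be the law of $(x,y)$ given $Q_\infty\le t_p(x)$. Its $x$-marginal is unchanged, and it is invariant under changing the sign of any pair $(x_e,y_e)$. So the $z_e$ are orthogonal under $\mathbb P_p$. By (12) and dominated convergence,

$$\mathbb E_p\big(y(g)-x(g)\big)^2=\sum_e\langle g,e\rangle^2\,\mathbb E_pz_e^2\longrightarrow0\qquad(p\to0).$$

Since $\partial A$ is null, $\psi(p):=\mathbb P_p(f(y)\ne f(x))\to0$.

If at most a quarter of the ball has the wrong true label, Hoeffding's inequality bounds the error of the vote by $\exp(-k(1-2\eta)^2/8)$. Markov's inequality therefore gives

$$\mathbb P\big(y^{\rm knn}\ne f(x)\big)\le\exp\big(-k(1-2\eta)^2/8\big)+4\,\mathbb E\psi(U).$$

This tends to zero as $k\to\infty$ and $k/n\to0$. Both classes have positive probability, so the balanced error also tends to zero. ∎

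**Proof of Proposition 3.6.** The cosine coefficients determine the empirical measure, so $\mathcal F$ separates orbits. The squared distance is $\sum_ew_eW_e^2$ with $w_e=\mu_e^{-q}$. Since $\sum w_e<\infty$ and $\mathbb EW_e^2=2$, its tails are small in $L^1$ uniformly in $m$. The central limit theorem gives the limit experiment above with these weights, and the same proof applies. ∎

### B.4 The Vote in Dimension Four and Above

In this section, set

$$\theta=\frac1{10q^2},\qquad \delta=m^{\theta-1/q},\qquad \Delta_m=1+m^{1/2}\delta^3\log m .$$

Let $r$ be given by Lemma B.1 with $u=m^\theta$. All perturbations below move points by $o(r)$, so they take $r$-regular clouds to $2r$-regular clouds. We call these clouds *regular*. By Lemma B.2, optimal edges between regular clouds have length at most $\delta$.

Fix a finite set $\mathcal N$ of modes, and write $Z=(Z_e)_{e\in\mathcal N}$. For $a\in\mathbb R^{\mathcal N}$ put $g_a=\sum a_ee/\mu_e$. Let $\Theta_a$ be the time-one flow of $m^{-1/2}\nabla g_a$, applied to each point of a cloud. This field is tangent to the faces of $\Omega$. So $\Theta_a$ is a diffeomorphism with inverse $\Theta_{-a}$, and

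$$\Theta_ax=x+m^{-1/2}\nabla g_a(x)+O(1/m). \tag{13}$$

**Lemma B.4 (Moving two clouds in opposite directions).** Uniformly for bounded $a$ and regular $X,Y$:

1. $Z(\Theta_aX)=Z(X)+a+O(\delta)$.
2. The Jacobian of $\Theta_a$ on $\Omega^m$ is $\exp\big(-a\cdot Z(X)-|a|^2/2+O(\delta)\big)$.
3. $M(\Theta_aX,\Theta_{-a}Y)=M(X,Y)+4\sum_e\mu_e^{-1}(a_eW_e+a_e^2)+O(\delta+m^{1/2}\delta^3)$.

*Proof.* The average of a fixed smooth function over a regular cloud is within $O(\delta)$ of its integral. Part 1 follows from (13) and $\int\nabla e\cdot\nabla g_a=a_e$. The log-Jacobian equals $-\int_0^1a\cdot Z(\Theta_{ta}X)\,dt$, which gives part 2.

For part 3, keep the optimal matching of $X$ and $Y$, and put $v_i=\nabla g_a(X_i)+\nabla g_a(Y_i)$. The new cost of this matching is

$$M(X,Y)-2m^{-1/2}\sum_iD_i\cdot v_i+m^{-1}\sum_i|v_i|^2+O(\delta).$$

The trapezoid rule gives $D_i\cdot v_i=2(g_a(Y_i)-g_a(X_i))+O(\delta^3)$. Also $m^{-1}\sum|v_i|^2=4\sum a_e^2/\mu_e+O(\delta)$. This proves the upper bound. Applying it with $-a$ to the moved pair, and using part 1, proves the lower bound. ∎

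Call $X$ **$p$-flat** if

$$\mathbb P_Y\big(M(X,Y)\le t_p(X)+\Delta_m\big)\le3p .$$

The next two lemmas show that most clouds are flat. The first uses the decoupling idea of Costello et al. (2006).

**Lemma B.5.** For $q=4$ and fixed $p>0$, a random cloud is $p$-flat with probability $1-o(1)$.

*Proof.* Here $\Delta_m\le2$, and all errors in Lemma B.4 are $o(1)$. By Markov's inequality, it suffices to show that the event $E=\{|M(X,Y)-t_p(X)|\le2\}$ has probability $o(1)$.

*Change of variables.* Fix $\mathcal N$. Let $a,w$ be independent $N(0,I/4)$ vectors in $\mathbb R^{\mathcal N}$, and let $\nu$ be the density of $h=(a,w-a)$. Its covariance is strictly less than $I$. So the standard Gaussian density factors as $\gamma=\nu*\gamma_0$, where $\gamma_0$ is Gaussian and $\rho=\gamma_0/\gamma$ is bounded and Lipschitz.

Put $\zeta=(Z(X),Z(Y))$, and insert the identity $1=\int\nu(h)\gamma_0(\zeta-h)/\gamma(\zeta)\,dh$ into $\mathbb P(E)$. By the central limit theorem, restricting to $|h|\le B$ and to regular clouds loses at most $\nu(|h|>B)+o(1)$.

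For each $h$, substitute $(\Theta_aX,\Theta_{w-a}Y)$ for $(X,Y)$. By parts 1 and 2 of Lemma B.4, the inserted factor times the Jacobian becomes $\nu(h)(\rho(\zeta)+o(1))$. Thus

$$\mathbb P(E)\le\mathbb E\big[\rho(\zeta)\,\beta(X,Y);\ X,Y\text{ regular}\big]+\nu(|h|>B)+o(1), \tag{14}$$

where $\beta(X,Y)$ is the probability, over $a$ and $w$, that $|h|\le B$ and $(\Theta_aX,\Theta_{w-a}Y)\in E$.

*Decoupling.* Fix regular $X,Y$. Apply part 3 of Lemma B.4 to $(\Theta_{w/2}X,\Theta_{w/2}Y)$ with parameter $a-w/2$. By (13), composing flows adds their parameters up to $O(1/m)$ per point, and this error changes $M$ by $o(1)$. Hence, uniformly for $|h|\le B$,

$$M(\Theta_aX,\Theta_{w-a}Y)-t_p(\Theta_aX)=-4\sum_e\frac{a_ew_e}{\mu_e}+\psi_1(a)+\psi_2(w)+o(1)$$

for some functions $\psi_1,\psi_2$.

Take independent copies $a',w'$. By two applications of Cauchy–Schwarz, the event defining $\beta$ holds at all four pairs in $\{a,a'\}\times\{w,w'\}$ with probability at least $\beta^4$. The alternating sum over these pairs removes $\psi_1$ and $\psi_2$. So

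$$\beta^4\le\mathbb P\Big(\Big|\sum_{e\in\mathcal N}\mu_e^{-1}(a_e-a'_e)(w_e-w'_e)\Big|\le3\Big).$$

Given $a-a'$, the sum is Gaussian with variance $\frac12\sum_{\mathcal N}\mu_e^{-2}(a_e-a_e')^2$. Since $\sum\mu_e^{-2}=\infty$, this variance diverges almost surely as $\mathcal N$ exhausts the modes. The bound on $\beta$ therefore tends to zero.

Finally, $\mathbb E\rho(\zeta)\to1$. In (14), let $m\to\infty$, then $B\to\infty$, and then enlarge $\mathcal N$. ∎

For $q\ge5$ we lower the cost by a perturbation that barely changes the law of $Y$, following the general strategy of Chatterjee (2019). The perturbation pushes close pairs of points apart.

**Lemma B.6.** For $q\ge5$, with probability $1-o(1)$ a random cloud is $p$-flat for all $p\ge\exp(-m^{\theta/2})$.

*Proof.* Tile $\Omega$ by boxes of side $b\asymp m^{-1/q-2\theta}$, and fix a large constant $B$. Call a box *clear* if its $2\delta$-neighborhood contains no two points of $X$ within distance $Bb$ of each other. A given box fails to be clear with probability $O(m^2\delta^qb^q)=O(m^{-q\theta})$. So with probability $1-o(1)$, $X$ is $r$-regular and at least half the boxes are clear. Fix such an $X$.

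*Close pairs.* Consider a clear box containing exactly two points of $Y$, and write them as $y\pm z$. Call this pair *active* if $y$ is at distance at least $b/4$ from the boundary of the box and $|z|\le b/4$. Call it *core* if also $|z|\le b/8$.

The numbers $N_a$ and $N_c$ of active and core pairs have means of order $m^2b^q\asymp m^{1-2q\theta}$, with constants independent of $B$. Moving one point changes each by at most two. By McDiarmid's inequality, each is within a factor two of its mean, except with probability $\exp(-cm^{1-4q\theta})$.

*The perturbation.* Let $\kappa=m^{-1/2-\theta}$. Let $\chi$ be smooth with values in $[0,1]$, equal to one on $[0,1/8]$ and to zero on $[1/5,\infty)$. Define $\Xi Y$ by replacing $z$ with $(1+\kappa\chi(|z|/b))z$ in each active pair. This map is injective. Its log-Jacobian is

$$\kappa\sum_{\rm active}\operatorname{div}_z\big(\chi(|z|/b)\,z\big)+O(m\kappa^2).$$

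Condition on the set of active pairs, their midpoints and all other points. The vectors $z$ are then independent and uniform in the ball of radius $b/4$, and the summands are bounded and centered. By Hoeffding's inequality, the Jacobian is at least $1/2$, except with probability $\exp(-cm^{2\theta})$.

*The cost decreases.* Matching $y+z$ to $x$ and $y-z$ to $x'$ costs

$$|y-x|^2+|y-x'|^2+2|z|^2-2z\cdot(x-x').$$

Let $\mathbf z$ collect the vectors $z$ of all active pairs. Then $M=2\sum|z|^2+\Gamma(\mathbf z)$, where $\Gamma$ is concave and is even in each $z$. In particular, enlarging any one $z$ cannot increase $\Gamma$.

Obtain $\mathbf z^\circ$ by setting the core vectors to zero. This monotonicity, followed by concavity, gives

$$\Gamma(\Xi\mathbf z)\le\Gamma\big(\mathbf z+\kappa(\mathbf z-\mathbf z^\circ)\big)\le\Gamma(\mathbf z)+\kappa\big(\Gamma(\mathbf z)-\Gamma(\mathbf z^\circ)\big).$$

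Take the lexicographically first optimal matching at $\mathbf z^\circ$, and let $x,x'$ be the partners of a core pair in it. Assigning these partners in the better order for each pair shows that

$$\Gamma(\mathbf z)-\Gamma(\mathbf z^\circ)\le-2\sum_{\rm core}|z\cdot(x-x')| .$$

If $Y$ is $r$-regular, both partners lie within $\delta$ of a clear box, so $|x-x'|\ge Bb$. Given the set of core pairs and $\mathbf z^\circ$, the partners are fixed and the core vectors are independent and uniform in the ball of radius $b/8$. So the last sum is at least $cBb^2N_c$, unless $Y$ is irregular or an event of conditional probability $\exp(-cN_c)$ occurs.

The term $2\sum|z|^2$ increases by at most $\kappa b^2N_a\le C\kappa b^2N_c$. For $B$ large, therefore,

$$M(X,Y)-M(X,\Xi Y)\ge\kappa b^2N_c\ge c\,m^{1/2-2/q-(2q+5)\theta}\ge\Delta_m .$$

The last step uses $(2q+8)\theta<1/q$ and $(2q+5)\theta<1/10\le1/2-2/q$.

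The exceptional events have total probability at most $\exp(-m^\theta/2)$. Changing variables by $\Xi$ gives, for every $t$,

$$\mathbb P_Y(M\le t+\Delta_m)\le2\,\mathbb P_Y(M\le t)+\exp(-m^\theta/2).$$

Taking $t=t_p(X)$ proves the lemma. ∎

**Proof of Theorem 3.4.** Take $\mathcal N=\{e_1\}$, so that $\Theta_s$ is a one-parameter group. Fix an integer $J>52/\varepsilon$, and put

$$w=2^{-J}/20,\qquad c_j=2^jw,\qquad I_j=[c_j-w/2,\ c_j+w/2],\qquad A=\bigcup_{j=1}^JI_j\subset[0,1/10].$$

Sums $c_i+c_j$ belonging to different unordered pairs differ by at least $2w$. So each real number lies in at most two of the sets $A+c_j$, even after they are enlarged by $o(1)$. By Lemma B.4, all Jacobians used below lie in $[1/2,2]$.

Let $p$ be fixed if $q=4$, and let $p\ge\exp(-m^{\theta/2})$ if $q\ge5$. In the latter case all estimates are uniform in $p$.

*Few neighbors of a positive sample are positive.* Let $X$ be regular with $Z(X)$ within $o(1)$ of $I_1$, and put $X^j=\Theta_{c_j-c_1}X$. By Lemmas B.5 and B.6 and the Jacobian bound, all the $X^j$ are $p$-flat, outside a set of clouds $X$ of probability $o(1)$. Choose $i$ to maximize $t_p(X^i)$.

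Let $E_j$ be the set of $r$-regular $Y$ with $Z(Y)\in A$ and $M(X^j,Y)\le t_p(X^j)$. Then

$$\mathbb P(E_j)=p\,\big(\pi_p(X^j)-o(1)\big).$$

Put $s=c_i-c_j$, so that $X^i=\Theta_sX^j$. For $Y\in E_j$, both $|s|$ and $|Z(X^j)-Z(Y)|$ are at most $1/8$. Lemma B.4 therefore gives

$$M(X^i,\Theta_{-s}Y)\le t_p(X^i)+\Delta_m,\qquad Z(\Theta_{-s}Y)\in A+c_j-c_i+o(1).$$

Thus the images of $E_1,\dots,E_J$ lie in one set of probability at most $3p$, and they cover each of its points at most twice. Hence $\frac12\sum_j\mathbb P(E_j)\le6p$, and so

$$\sum_j\pi_p(X^j)\le13 .$$

Integrate this over $X$, changing variables from $X^j$ to $X$ in the $j$-th term:

$$\mathbb E[\pi_p(X);\ Z(X)\in A]\le26\,\mathbb P(Z\in I_1)+o(1).$$

By the central limit theorem, $\mathbb P(Z\in A)\ge\frac J2\mathbb P(Z\in I_1)$ for large $m$, and both probabilities have positive limits. Therefore

$$\mathbb E[\pi_p(X)\mid f(X)=1]\le52/J+o(1). \tag{15}$$

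*The vote.* Since $U$ is independent of $X$, we may replace $p$ by $U$ in (15). For fixed $n$ and $k$, this follows from dominated convergence. For $q\ge5$ and $n\le\exp(m^{\theta/3})$, it follows from $\mathbb P(U<\exp(-m^{\theta/2}))=o(1)$.

For odd $k$, the function $H_k$ is increasing, is convex on $[0,1/2]$, and equals $1/2$ at $1/2$. Consequently, for all $\pi\in[0,1]$,

$$H_k(\eta)\le H_k\big(\eta+(1-2\eta)\pi\big)\le H_k(\eta)+2\pi .$$

By (11) and (15), $1-\lambda_0\ge H_k(\eta)$ and $\lambda_1\le H_k(\eta)+104/J+o(1)$. It follows that

$$\operatorname{err}_m(n,k)\ge\tfrac12-52/J-o(1).$$

Since $52/J<\varepsilon$ and $\theta/3=1/(30q^2)$, both assertions follow. ∎
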